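# More Data Can Hurt the Best Coherent Linear Kernel in Hierarchical Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2026) forecast a hierarchy by ridge regression with a coherent operator-valued kernel and the squared loss summed over all levels. We determine how much the choice of kernel can achieve in an i.i.d. model where $n$ independent bottom-level series each depend linearly on $p$ covariates of their own. Consider all ridge parameters and all kernels with at most $N\ge np$ scalar features, fixed before the $T$ observations are seen. For a hierarchy with $h$ levels and aggregation matrix $S$, the best average excess risk is at least one seventh of

$$\frac{nhp}{p+T}+\sum_{j=1}^n\omega_j\min\Big\{\frac{p\,\omega_j}{hT},\frac TN\Big\},$$

where the $\omega_j$ are the eigenvalues of $S^\top S$. Explicit linear kernels attain this value up to a universal constant on balanced hierarchies, and up to $O(h)$ on the others. Two-stage bottom-up forecasting pays only the first term. For bounded depth and $N=np$, the optimal risk therefore grows by a factor of order $\sqrt n$ between $T=p\sqrt n$ and $T=np$, and is afterwards of order $n$ times the bottom-up risk. We also find the exact large-sample constants, which change when $N$ passes $T^2$. For linear kernels, versions of the large-sample lower bound hold under data-driven selection from a list and for autoregressive series.

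## 1 Introduction

In a *hierarchical time series*, some of the observed series are sums of others. Electricity load, for instance, is metered at substations and added up by city, by region and nationally. Forecasts are needed at every level, and they should be *coherent*, that is, add up as the data do.

Coherence is usually obtained in one of two ways. Two-stage methods fit each series separately and then reconcile the forecasts (Hyndman et al., 2011; Wickramasuriya et al., 2019). The simplest of these, bottom-up, sums the bottom-level forecasts. End-to-end methods train a single coherent predictor (Rangapuram et al., 2021; Doumèche et al., 2025). Yang, Fermanian, Boyer and Biau (2026) proposed a general end-to-end method, reconciled vector-valued kernel ridge regression (RVVKRR). It keeps the unweighted all-level loss and places every modelling choice in an operator-valued kernel. They bound its excess risk for a given kernel and propose learning the kernel as future work. This leaves open how small the best kernel can make the risk.

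We answer this question for independent linear series with i.i.d. covariates, and for kernels that do not depend on the sample. A kernel has two options for each large aggregate. If it leaves the aggregate's training noise unfitted, that noise contaminates the coefficients of all the series underneath. If it fits the noise, it pays the usual variance of interpolation. The cheaper option, chosen separately in each eigendirection of the hierarchy, gives the formula in the abstract.

Several ingredients have precedents. Unweighted least squares is known to be inefficient for systems of regressions with correlated errors (Zellner, 1962). The closest work is that of Banert et al. (2025). For a fixed forward matrix, they characterize the best quadratic penalty by a Lyapunov equation and show that it can fall short of the best affine estimator under non-white noise. Our main inequality uses the same symmetry of penalized least squares, but gives an explicit out-of-sample bound under random design, for every bounded kernel. The variance of interpolation was bounded by Muthukumar et al. (2020) and Ghosh and Belkin (2023), and Theorem 1(c) is a variant of their results. Nakkiran et al. (2021) proved that optimally tuned ridge regression improves with the sample size for isotropic Gaussian covariates and a scalar response. They also gave a two-dimensional example with a slight increase. In our example the covariates are isotropic, the factor of increase is unbounded, and it survives optimization over every positive semidefinite quadratic penalty.

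Section 2 fixes notation. Section 3 introduces the kernel classes and our construction. Section 4 states the results, and Section 5 evaluates them on specific hierarchies. Proofs are in the appendices.

## 2 Preliminaries

We write $\lesssim$ and $\asymp$ for inequality and equality up to universal constants.

### 2.1 Hierarchies and Covariates

The $n$ bottom-level series form a vector $y_t^b\in\mathbb R^n$, and the whole hierarchy is $y_t=Sy_t^b\in\mathbb R^d$.

**Assumption 1.** The matrix $S\in\{0,1\}^{d\times n}$ contains the block $I_n$ and a row of ones. Each column has exactly $h$ ones, with $2\le h\le n$.

Let $\Omega=S^\top S$, with eigenvalues $\omega_1\ge\dots\ge\omega_n$. Then

$$\Omega_{ii}=h,\qquad \Omega_{ik}\ge1,\qquad \omega_n\ge1,\qquad n\le\omega_1\le\operatorname{tr}\Omega=nh .$$

On the coherent space $\mathcal Y=\operatorname{Im}S$, the operator $C=SS^\top$ has the same eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_n$.

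We call the hierarchy *balanced* if every power of $\Omega$, and hence every function of $\Omega$, has a constant diagonal. This holds whenever the symmetries of the hierarchy act transitively on the bottom-level series. Examples are full cross-classifications and trees whose branching number depends only on the level.

The first $np$ coordinates of a covariate vector $x$ form blocks $x^{(1)},\dots,x^{(n)}\in\mathbb R^p$, one per bottom-level series. For $\beta=(\beta_1,\dots,\beta_n)\in\mathbb R^{np}$, put

$$\Phi(x)\beta=\big(\langle\beta_i,x^{(i)}\rangle\big)_{i\le n},\qquad f_\beta(x)=S\Phi(x)\beta .$$

### 2.2 Coherent Kernels and RVVKRR

A *coherent kernel* is a measurable map $K:\mathcal X^2\to\mathcal L(\mathcal Y)$ whose block Gram matrices are symmetric and positive semidefinite, with $\kappa=\sup_x\operatorname{tr}K(x,x)<\infty$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space (Micchelli and Pontil, 2005). The RVVKRR predictor is

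$$\hat f=\arg\min_{f\in\mathcal H_K}\ \frac1T\sum_{t=1}^T\|f(x_t)-y_t\|^2+\lambda\|f\|^2_{\mathcal H_K}.$$

Yang et al. (2026) bound its excess risk with probability $1-\delta$, under a source condition and for $\lambda\ge8\log(4/\delta)\kappa/\sqrt T$. The leading noise term of their bound is of order $\mathcal N(\lambda)\sigma_S^2/T$. Here $\mathcal N(\lambda)\le\dim\mathcal H_K$ is the effective dimension, and $\sigma_S^2$ is the noise variance summed over all series.

## 3 Kernel Design for RVVKRR

### 3.1 Feature Dimension and Leverage

The *feature dimension* of $K$ is the dimension of the span of the scalar functions $\langle u,f(\cdot)\rangle$, for $u\in\mathcal Y$ and $f\in\mathcal H_K$. We call $K$ *linear in* $x_{1:N}$ if $\mathcal H_K$ consists of linear maps of the first $N$ covariates. Its feature dimension is then at most $N$.

The non-separable kernels of Yang et al. use a feature map of dimension $p_\phi$ for each series. Their feature dimension is at most $dp_\phi$, whatever the task similarities and the reconciliation matrix. They are linear in $x_{1:np}$ when the scalar kernel is linear and each aggregate's covariates are sums of bottom-level covariates, as happens with lags.

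The fitted values are $\hat f(x_t)=\sum_sA_{ts}y_s$, where the hat matrix $A$ is a symmetric operator on $\mathcal Y^T$ with $0\preceq A\preceq I$. For i.i.d. covariates, define the *leverage* in direction $u_j$ by

$$\ell_j=\mathbb E\langle u_j,A_{11}u_j\rangle\in[0,1].$$

It is the share of an observation's own noise in that direction that the fit reproduces.

### 3.2 A Kernel That Reweights the Levels

For $N\ge np$, $\mu>0$ and $\tau\in(0,\infty]$, we use the following linear kernel, always with $\lambda=1/T$:

$$K_{\tau,\mu}(x,x')=S\Big[\frac1\mu\Phi(x)\Phi(x')^\top+\frac{\langle x_{1:N},x'_{1:N}\rangle}{\tau N}I_n\Big]S^\top. \tag{1}$$

The first term models each series by its own covariates. When $T\ll N$, the Gram matrix of the second term is nearly block diagonal. Its effect on the fit is to replace the all-level weight matrix $\Omega$ by approximately

$$W=(\Omega^{-1}+\tau^{-1}I)^{-1},$$

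which caps the influence of the large aggregates at $\tau$.

*Remark.* With a scalar response, many weak features are known to act as a ridge penalty (Kobak et al., 2020; Bartlett et al., 2020; Haas et al., 2023). The kernel (1) uses this idea to change the relative weights of the outputs.

## 4 Statistical Analysis

### 4.1 Statistical Setting

**Assumption 2.** The covariates $x_t$ are i.i.d. with the uniform law $\rho$ on $\mathcal X=\{-1,1\}^{\mathbb N}$, and

$$y_t^b=\Phi(x_t)\theta+\xi_t .$$

The entries of $\sqrt p\,\theta$ and of the $\xi_t$ are independent uniform signs, independent of the covariates.

For each $\theta$, this is an instance of the i.i.d. model of Yang et al., with bounded signal and noise. Covariates beyond the first $np$ are irrelevant, but kernels may use them. Define

$$\mathcal E=\mathcal E(K,\lambda)=\mathbb E\|\hat f-f_\theta\|_\rho^2,\qquad \mathcal E^\star(T,N)=\inf_{K,\lambda}\mathcal E(K,\lambda).$$

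The infimum is over $\lambda>0$ and coherent kernels of feature dimension at most $N$. These may depend on $S,p,T,N$, but not on $\theta$ or the sample. The expectation includes $\theta$, so every lower bound on $\mathcal E$ also holds for the worst $\theta$.

The zero predictor has risk $nh$. Our benchmark fits each bottom-level series on its own covariates, with penalty $p\|\beta_i\|^2$ added to the residual sum of squares, and then aggregates. Its risk is nonincreasing in $T$ and satisfies (Appendix A)

$$\mathcal E_{\rm BU}\le\frac{2nhp}{p+T}. \tag{2}$$

### 4.2 Main Results

We begin with three lower bounds, proved in Appendix B.

**Theorem 1 (Lower bounds for every kernel).** Under Assumptions 1 and 2, every coherent kernel, every $\lambda>0$ and every $T\ge1$ satisfy:

(a) $\displaystyle \mathcal E\ge\frac{nhp}{p+T}$.

(b) $\displaystyle \mathcal E\ge\sum_{j=1}^n\frac{(1-\ell_j)^2\,\omega_j^2}{\omega_j+hT/p}$, and $\displaystyle 1-\ell_j\ge\Big(1+\frac{\kappa}{T\lambda}\Big)^{-1}$ for every $j$.

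(c) If the feature dimension is at most $N$, then $\displaystyle \mathcal E\ge\frac TN\sum_{j=1}^n\ell_j^2\,\omega_j$.

*Remark.* The natural kernel $K_{\infty,\mu}$ has $\mathcal N(\lambda)\le np$, and $\sigma_S^2=nh$. The noise term of Yang et al. is thus at most $n^2ph/T$, which appears to count the number of series twice. However, for $T\ge np$, part (b) gives

$$\mathcal E\ge\frac{n^2p}{8hT}\qquad\text{for every kernel and every }\lambda\ge\kappa/T .$$

This range of $\lambda$ contains theirs, so within it no kernel removes the second factor of $n$. To come within a constant of (2), a kernel must have $\ell_1\ge1-O(h/\sqrt n)$. It must nearly memorize the noise in the leading direction, however large $T$ is. Memorization is known to be necessary for all estimators in some overparameterized problems (Cheng et al., 2022; Cheng and Barber, 2026). Here the problem has a fixed number of parameters, and the need comes from the training loss.

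Combining the three bounds eliminates the leverages, and Appendix C shows that the result is attained. Put

$$\Psi(T,N)=\frac{nhp}{p+T}+\sum_{j=1}^n\omega_j\min\Big\{\frac{p\,\omega_j}{hT},\frac TN\Big\}.$$

**Theorem 2 (Optimal learning curve).** Under Assumptions 1 and 2, for all $T\ge1$ and $N\ge np$,

$$\tfrac17\Psi(T,N)\le\mathcal E^\star(T,N)\lesssim h\,\Psi(T,N).$$

If the hierarchy is balanced, then $\mathcal E^\star(T,N)\asymp\Psi(T,N)$. The upper bounds are attained by a kernel of the form (1) or by the zero kernel.

**Corollary 3 (More data can hurt).** Under Assumptions 1 and 2,

$$\mathcal E^\star\big(\lceil p\sqrt n\,\rceil,np\big)\lesssim h\sqrt n,\qquad \mathcal E^\star(T,np)\ge\frac{n^2p}{6hT}\quad\text{for all }T\ge np .$$

Both bounds also hold for the infimum over kernels linear in $x_{1:np}$.

For bounded depth, the optimal risk thus rises from order $\sqrt n$ at $T=\lceil p\sqrt n\,\rceil$ to order $n$ at $T=np$. At that point it is comparable to the risk of predicting zero, while the bottom-up risk is at most $2h$. It returns to order $\sqrt n$ only when $T$ is of order $pn^{3/2}$.

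For a fixed hierarchy, balanced or not, the large-sample constants can be found exactly.

**Theorem 4 (Exact constants).** Under Assumptions 1 and 2, fix $S$ and $p$, and let $N_T\ge np$. Then

$$\lim_{T\to\infty}T\,\mathcal E^\star(T,N_T)=\begin{cases}\dfrac ph\,\|S^\top S\|_F^2&\text{if }N_T/T^2\to0,\\[2mm] p\,\|S\|_F^2=nhp&\text{if }N_T/T^2\to\infty.\end{cases}$$

The ratio of the two limits is at least $n/h^2$. Although the model has only $np$ parameters, improving on the first limit takes at least of order $T^2$ features.

### 4.3 Tuned Kernels and Lagged Covariates

In practice, kernels are selected on the data and covariates are past values. For linear kernels, the factor $n$ persists in both situations. The proofs are in Appendix D.

**Proposition 5 (Selection from a list).** There are universal constants $c_0,c_1>0$ with the following property. Let Assumptions 1 and 2 hold, with $N\ge np$ and $T\ge N/c_0$. Fix $J$ pairs $(K,\lambda)$, with each $K$ linear in $x_{1:N}$. With probability at least $1-2e^{-np}-2Je^{-c_1np}$, all $J$ predictors satisfy

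$$\|\hat f-f_\theta\|_\rho^2\ge\frac{n^2p}{2048\,h^3\,T}.$$

This covers any selection rule, even one that knows $\theta$. For example, if $d\le2n$ and $p$ exceeds a universal constant, it covers a separate 64-point grid of ridge parameters for every series. Some limit on $J$ is needed, since a list of $2^{np}$ rank-one kernels can contain the span of every possible target.

**Proposition 6 (Autoregressive series).** Let Assumption 1 hold. Let the bottom-level series be the stationary solutions of $y_t^b=\Phi(x_t)\theta+\xi_t$, where $x_t^{(i)}=(y^b_{t-1,i},\dots,y^b_{t-p,i})$ and the entries of the $\xi_t$ are independent uniform signs. Let $\Theta=\{\theta:\max_i\|\theta_i\|_1\le1/2\}$, and let $\rho_\theta$ be the law of $x_t$. For every deterministic sequence of linear kernels $K_T$ on $\mathbb R^{np}$ and parameters $\lambda_T>0$,

$$\liminf_{T\to\infty}\ T\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat f-f_\theta\|^2_{\rho_\theta}\ge\frac ph\|S^\top S\|_F^2 .$$

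For bottom-up least squares, by comparison, $T$ times the excess risk converges in law to $h\chi^2_{np}$, whose mean is $nhp$. This follows from the usual central limit theorem for autoregressions.

## 5 Examples

**Binary tree.** For $n=2^{h-1}$, the eigenvalues of $\Omega$ are $2^k-1$ with multiplicity $n/2^k$ for $1\le k<h$, and $2^h-1$ with multiplicity one. Theorem 2 gives one term per level:

$$\mathcal E^\star(T,N)\asymp\frac{nhp}{p+T}+n\sum_{k=1}^h\min\Big\{\frac{p\,2^k}{hT},\frac TN\Big\}.$$

**Benchmark hierarchies.** In a tree with $d_k$ nodes at level $k$, at least $n^2/d_k$ ordered pairs of leaves share a node at that level. Hence $\|\Omega\|_F^2\ge n^2\sum_k(2k-1)/d_k$. The ratio of the limits in Theorem 4 therefore exceeds 21 for the TourismLarge hierarchy $(1,7,27,76,304)$ and 47 for the Traffic hierarchy $(1,2,4,200)$.

These numbers concern our model on those hierarchies. They do not contradict the gains reported by Yang et al. on real data, where one series may help to predict another.

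## 6 Conclusion

For independent linear series, the spectrum of the hierarchy and the number of features determine the best risk available to RVVKRR, up to a factor $O(h)$ that disappears on balanced hierarchies. The obstruction comes from the unweighted training loss. A weighted loss, as in Doumèche et al. (2025), can avoid it: training $K_{\infty,p}$ on the bottom level alone gives exactly the benchmark (2).

We have not settled whether the factor $h$ in Theorem 2 can be removed for unbalanced hierarchies. Our results also do not cover kernels that depend continuously on the responses, such as those built from estimated MinT weights.

## A Additional Preliminaries

We use two consequences of Theorems 4.6.1 and 6.2.1 of Vershynin (2018).

**(F1)** For $\eta\in(0,1/2]$ there is $c(\eta)\in(0,1]$ with the following property. A $k\times l$ matrix $M$ of independent uniform signs with $l\le c(\eta)k$ satisfies $\|M^\top M/k-I\|_{\rm op}\le\eta$ with probability at least $1-2e^{-c(\eta)k}$. We set $c_0=c(1/2)$.

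**(F2)** If $U$ has $m$ orthonormal rows and $z$ is a vector of independent uniform signs, then $\mathbb P(\|Uz\|^2\le m/2)\le2e^{-c_1m}$, with $c_1>0$ universal.

Under Assumption 2, $\Phi(x)\Phi(x)^\top=pI_n$ and $\|f_\beta\|_\rho^2=h\|\beta\|^2$. We write $\Phi_t=\Phi(x_t)$.

*Proof of (2).* Since $\mathbb E\theta_i\theta_i^\top=I/p$, ridge regression with penalty $p$ has the least mean squared error among estimators of $\theta_i$ that are linear in the responses. Its risk is therefore nonincreasing in $T$. The competing linear estimator $(T+2p-1)^{-1}\sum_tx_t^{(i)}y^b_{t,i}$ has mean squared error $(2p-1)/(T+2p-1)\le2p/(p+T)$. Summing over $i$ and multiplying by $h$ gives (2). ∎

## B Lower Bounds and Proofs

### B.1 Auxiliary Identities

Add an independent covariate $x_0$. On $\mathcal Y^{T+1}$, define

$$\mathbf K=\Big(\frac{K(x_t,x_s)}{T\lambda}\Big)_{t,s=0}^T,\qquad R=(I+\mathbf K)^{-1},\qquad D_t=R_{tt}.$$

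Then $0\prec D_t\preceq I$. The subscript $-t$ will denote all indices other than $t$.

When trained on the $T$ points other than $x_t$, RVVKRR predicts $\sum_{s\ne t}L_{ts}y_s$ at $x_t$, where $L_{t,-t}=\mathbf K_{t,-t}(I+\mathbf K_{-t,-t})^{-1}$. Block inversion gives the standard leave-one-out formula $R_{ts}=-D_tL_{ts}$ for $s\neq t$. Since $R$ is symmetric,

$$D_0L_{01}=L_{10}^\top D_1. \tag{3}$$

Block inversion also gives

$$I-A=(I+\mathbf K_{-0,-0})^{-1}=R_{-0,-0}-R_{-0,0}D_0^{-1}R_{0,-0}\preceq R_{-0,-0}.$$

A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Therefore

$$(I+\mathbf K_{11})^{-1}\preceq I-A_{11}\preceq D_1. \tag{4}$$

Let $e=f_\theta(x_0)-\sum_{s\ge1}L_{0s}f_\theta(x_s)$. The noise $S\xi_s$ has covariance $C$, and the covariates are exchangeable. Hence $\mathcal E=\mathcal B+\mathcal V$, where

$$\mathcal B=\mathbb E\|e\|^2,\qquad \mathcal V=T\,\mathbb E\|L_{01}C^{1/2}\|_F^2=T\,\mathbb E\|L_{10}C^{1/2}\|_F^2 .$$

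Averaging over $\theta$ gives $\mathbb E_\theta f_\theta(x_0)f_\theta(x_0)^\top=C$ and

$$H:=\mathbb E_\theta f_\theta(x_1)f_\theta(x_0)^\top=S\operatorname{diag}(\gamma)S^\top,\qquad\gamma_i=\langle x_0^{(i)},x_1^{(i)}\rangle/p .$$

The $\gamma_i$ are independent and centered, with variance $1/p$. As $\Omega_{ii}=h$,

$$\mathbb EH^2=S\,\mathbb E[\operatorname{diag}(\gamma)\,\Omega\operatorname{diag}(\gamma)]\,S^\top=\frac hp\,C. \tag{5}$$

### B.2 Proof of Theorem 1

*Part (a).* We have $nh=\mathbb E\langle f_\theta(x_0),e\rangle+T\,\mathbb E\operatorname{tr}(L_{01}H)$. By (5), $\mathbb E\|C^{-1/2}H\|_F^2=nh/p$. The Cauchy–Schwarz inequality gives

$$nh\le\sqrt{nh\,\mathcal B}+\sqrt{\mathcal V\,Tnh/p}\le\sqrt{\mathcal E\,nh\,(1+T/p)},$$

which is (a).

*Part (b).* Let $Q=\sum_jq_ju_ju_j^\top$ with $q_j\ge0$, so that $Q$ commutes with $C$. Expanding $e$ and using (3),

$$\mathbb E\operatorname{tr}(QD_0C)=\mathbb E\langle D_0Qf_\theta(x_0),e\rangle+T\,\mathbb E\operatorname{tr}(QL_{10}^\top D_1H). \tag{6}$$

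By (4) and exchangeability, the left side is at least $\sum_jq_j\omega_j(1-\ell_j)$.

Since $\|D_0\|_{\rm op}\le1$, the first term on the right is at most $\sqrt{\mathcal B\operatorname{tr}(Q^2C)}$. For the second term, write

$$\operatorname{tr}(QL_{10}^\top D_1H)=\big\langle D_1L_{10}C^{1/2},\,HQC^{-1/2}\big\rangle_F .$$

By (5), $\mathbb E\|HQC^{-1/2}\|_F^2=(h/p)\operatorname{tr}Q^2$. As $\|D_1\|_{\rm op}\le1$, the second term is at most $\sqrt{\mathcal V\,(hT/p)\operatorname{tr}Q^2}$. One more application of Cauchy–Schwarz turns (6) into

$$\Big(\sum_jq_j\omega_j(1-\ell_j)\Big)^2\le\mathcal E\sum_jq_j^2\Big(\omega_j+\frac{hT}p\Big).$$

The choice $q_j=\omega_j(1-\ell_j)/(\omega_j+hT/p)$ proves the first claim. The second follows from (4), because $\|\mathbf K_{11}\|_{\rm op}\le\kappa/(T\lambda)$.

*Part (c).* Let $\mathcal F$ be the span of the scalar features, which are bounded functions. Choose a basis of $\mathcal F$ made of $\rho$-null functions and $\rho$-orthonormal functions $\varphi=(\varphi_1,\dots,\varphi_{N'})$, with $N'\le N$. Outside a single null set, $|g(x)|\le\|\varphi(x)\|\,\|g\|_\rho$ for all $g\in\mathcal F$.

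Given $x_1,\dots,x_T$, let $g\in\mathcal F$ be the $u_j$-coordinate of the RVVKRR fit to the responses $(u_j,0,\dots,0)$. Then $g(x_1)=\langle u_j,A_{11}u_j\rangle$ and $g(x_0)=\langle u_j,L_{01}u_j\rangle$. Thus

$$\ell_j^2\le\mathbb E\|\varphi(x_1)\|^2\;\mathbb E\|g\|_\rho^2\le N\,\mathbb E\|L_{01}u_j\|^2 .$$

Since $\mathcal V=T\sum_j\omega_j\mathbb E\|L_{01}u_j\|^2$, part (c) follows. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Average (b) and (c), and use $a(1-\ell)^2+b\ell^2\ge(1/a+1/b)^{-1}$. This gives

$$\mathcal E\ge\frac12\sum_j\frac{\omega_j}{1+hT/(p\omega_j)+N/T}.$$

The last two terms of the denominator have product $hN/(p\omega_j)\ge1$. The denominator is therefore at most three times the larger of them, so the sum in $\Psi$ is at most $6\mathcal E$. Adding (a) gives $\Psi\le7\mathcal E$. ∎

## C Upper Bounds and Proofs

### C.1 Explicit Form of the Predictor

With the kernel (1), $\hat f(x)=S(\Phi(x)\hat\beta+\hat Zx_{1:N})$, where $(\hat\beta,\hat Z)$ minimizes

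$$\sum_t\big\|S\big(\Phi_t\beta+Z(x_t)_{1:N}-y_t^b\big)\big\|^2+\mu\|\beta\|^2+\tau N\|Z\|_F^2 .$$

When $\tau=\infty$, we set $\hat Z=0$ and $1/\tau=0$. With $\Delta=\hat\beta-\theta$,

$$\|\hat f-f_\theta\|_\rho\le\sqrt h\,\|\Delta\|+\|S\hat Z\|_F. \tag{7}$$

Let $X$ be the $T\times N$ design matrix, let $\mathbf k=XX^\top/N$, and let $\mathbb E_X$ denote expectation given $X$. Let $v_j$ be orthonormal eigenvectors of $\Omega$, and let $w_j=(1/\omega_j+1/\tau)^{-1}$ be the corresponding eigenvalues of $W$.

For fixed $\beta$, put $r_j=(\langle v_j,y_t^b-\Phi_t\beta\rangle)_{t\le T}$. The minimization over $Z$ separates over the vectors $z_j=Z^\top v_j$:

$$\min_z\ \omega_j\|r_j-Xz\|^2+\tau N\|z\|^2=r_j^\top\mathbf W_jr_j,\qquad\mathbf W_j=(\omega_j^{-1}I+\mathbf k/\tau)^{-1}.$$

The minimizer is $z_j=X^\top\mathbf W_jr_j/(\tau N)$.

Let $\mathbf W=\sum_j\mathbf W_j\otimes v_jv_j^\top$, and let $\boldsymbol\Phi$ and $\boldsymbol\xi$ stack the $\Phi_t$ and the $\xi_t$. Put $\Gamma=\boldsymbol\Phi^\top\mathbf W\boldsymbol\Phi$ and $\Gamma'=\boldsymbol\Phi^\top\mathbf W^2\boldsymbol\Phi$. Minimizing over $\beta$ gives $\Delta=(\Gamma+\mu I)^{-1}(\boldsymbol\Phi^\top\mathbf W\boldsymbol\xi-\mu\theta)$, so

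$$\mathbb E_X\|\Delta\|^2=\operatorname{tr}\big[(\Gamma+\mu I)^{-2}(\Gamma'+\mu^2I/p)\big]. \tag{8}$$

Let $\mathcal A$ be the event $\|\mathbf k-I\|_{\rm op}\le1/2$ if $\tau<\infty$, and the sure event otherwise. On $\mathcal A$ we have $\frac12w_jI\preceq\mathbf W_j\preceq2w_jI$. Writing $\Gamma_0=\sum_t\Phi_t^\top W\Phi_t$, we obtain on $\mathcal A$

$$\Gamma\succeq\tfrac12\Gamma_0,\qquad\Gamma'\preceq2w_1\Gamma,\qquad\operatorname{tr}\Gamma'\le4Tp\operatorname{tr}W^2, \tag{9}$$

and, with $r_j$ evaluated at $\hat\beta$,

$$\|S\hat Z\|_F^2=\sum_j\omega_j\|z_j\|^2\le\frac8N\sum_j\omega_j\Big(\frac{w_j}\tau\Big)^2\|r_j\|^2. \tag{10}$$

We also need a crude bound valid for every $X$. Comparison with $(\beta,Z)=(0,0)$ gives $\mu\|\hat\beta\|^2+\tau N\|\hat Z\|_F^2\le\sum_t\|y_t\|^2$. The right side has conditional mean $2Tnh$. Since $\omega_1\le Nh$,

$$\mathbb E_X\|\hat f-f_\theta\|_\rho^2\le2nh+8Tnh^2(1/\mu+1/\tau). \tag{11}$$

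### C.2 An Explicit Excess-Risk Bound

**Lemma 7.** Let Assumptions 1 and 2 hold, with $N\ge np$ and $\tau\in[1,\infty]$. Put

$$a_1=\min_iW_{ii},\qquad a_2=\max_i(W^2)_{ii},\qquad\epsilon=\frac{pa_2}{Ta_1^2},\qquad\mu=Ta_1\sqrt\epsilon .$$

Suppose that $pw_1\le2Ta_1/c_0$, and that either $\tau=\infty$ or $T\le c_0N$. Then

$$\mathcal E(K_{\tau,\mu},1/T)\lesssim nh\,\epsilon+\frac TN\sum_j\omega_j\Big(\frac{w_j}\tau\Big)^2 .$$

*Proof.* **Step 1: few eigenvalues of $\Gamma_0$ are small.** We use the trace-exponential method of Ahlswede and Winter (2002). The matrices $P_t=\Phi_t^\top W\Phi_t$ are independent and positive semidefinite, and $P_t^2=p\,\Phi_t^\top W^2\Phi_t$. Hence $\mathbb EP_t\succeq a_1I$ and $\mathbb EP_t^2\preceq pa_2I$. For $u>0$ it follows that

$$\mathbb Ee^{-uP_t}\preceq(1-ua_1+u^2pa_2/2)I .$$

Applying the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ once for each $t$ yields

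$$\mathbb E\operatorname{tr}e^{-u\Gamma_0}\le np\,\exp(-Tua_1+Tu^2pa_2/2).$$

Let $\nu$ count the eigenvalues of $\Gamma_0$ that are at most $Ta_1/2$. Then $\nu\le e^{uTa_1/2}\operatorname{tr}e^{-u\Gamma_0}$. Taking $u=a_1/(2pa_2)$ gives

$$\mathbb E\nu\le np\,e^{-1/(8\epsilon)}.$$

**Step 2: the coefficient error.** On $\mathcal A$, evaluate (8) in an eigenbasis of $\Gamma$. Note that $\mu^2=Tpa_2$. By (9), the eigenvalues above $Ta_1/4$ contribute at most

$$\frac{16}{T^2a_1^2}\big(4Tpna_2+n\mu^2\big)=80\,n\epsilon .$$

There are at most $\nu$ other eigenvalues. Each such eigenvalue $g$ contributes at most

$$\frac{2w_1g+\mu^2/p}{(g+\mu)^2}\le\frac{w_1}{2\mu}+\frac1p\le\frac1p\Big(1+\frac1{c_0\sqrt\epsilon}\Big).$$

Since $(1+\epsilon^{-1/2})e^{-1/(8\epsilon)}\lesssim\epsilon$ for all $\epsilon>0$, Step 1 gives $\mathbb E[\mathbf 1_{\mathcal A}\|\Delta\|^2]\lesssim n\epsilon$. By (7), this proves the lemma when $\tau=\infty$.

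**Step 3: the interpolating part.** Let $\tau<\infty$. The residuals in (10) come from $y_t^b-\Phi_t\hat\beta=\xi_t-\Phi_t\Delta$. On $\mathcal A$,

$$\sum_t\|S\Phi_t\Delta\|^2\le\|X\|_{\rm op}^2\|f_\Delta\|_\rho^2\le2Nh\|\Delta\|^2 .$$

Since $w_j\le\tau$, inequality (10) gives, on $\mathcal A$,

$$\mathbb E_X\|S\hat Z\|_F^2\le\frac{16T}N\sum_j\omega_j\Big(\frac{w_j}\tau\Big)^2+32h\,\mathbb E_X\|\Delta\|^2 .$$

With (7) and Step 2, this bounds the contribution of $\mathcal A$ as claimed.

**Step 4: the complement of $\mathcal A$.** By (F1), $\mathbb P(\mathcal A^c)\le2e^{-c_0N}$. Since $\tau\ge1$ and $\Omega\succeq I$, we have $a_2\ge a_1^2\ge1/4$. Thus $\mu\ge1/2$ and $\epsilon\ge1/T$. By (11) and $T,h\le N$, the contribution of $\mathcal A^c$ is

$$\lesssim Tnh^2e^{-c_0N}\le\frac{nh}T\,N^3e^{-c_0N}\lesssim nh\,\epsilon .\qquad∎$$

### C.3 Proof of the Upper Bounds in Theorem 2, and of Corollary 3

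**General hierarchies.** If $p<T\le c_0N$, apply Lemma 7 with $\tau=1$, for which $\frac12I\preceq W\preceq I$. Otherwise use the zero kernel, whose risk is $nh$. In all cases,

$$\mathcal E^\star\lesssim nh\Big(\frac p{p+T}+\frac TN\Big). \tag{12}$$

If $p\omega_1\le hT$, apply Lemma 7 with $\tau=\infty$, for which $W=\Omega$, $a_1=h$ and $a_2\le h\omega_1$. Otherwise use the zero kernel. In both cases,

$$\mathcal E^\star\lesssim nh\,\frac{p\omega_1}{hT}. \tag{13}$$

Taking the smaller of (12) and (13), and using $n\le\omega_1$, gives $\mathcal E^\star\lesssim h\Psi$.

**Balanced hierarchies.** Now $na_1=\operatorname{tr}W$ and $na_2=\operatorname{tr}W^2$. Let $\psi_j$ be the $j$th term of the sum in $\Psi$. If $T\le p$, the zero kernel has risk $nh\le2\Psi$.

If $T>c_0N$, take $\tau=\infty$. Then $pw_1\le Nh\le Th/c_0$, and Lemma 7 gives $\mathcal E^\star\lesssim\frac p{hT}\sum_j\omega_j^2$. This is $\lesssim\sum_j\psi_j$, because $p\omega_j/(hT)\le N/T\le c_0^{-2}T/N$.

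If $p<T\le c_0N$, take $\tau=hT^2/(pN)$, so that

$$\psi_j=\frac p{hT}\,\omega_j\min\{\omega_j,\tau\}=\frac TN\,\omega_j\min\{\omega_j/\tau,1\}.$$

As $w_j=\omega_j\tau/(\omega_j+\tau)$, we have

$$\psi_j\ge\frac TN(\omega_j-w_j),\qquad\psi_j\ge\frac p{hT}w_j^2,\qquad\psi_j\ge\frac TN\,\omega_j\Big(\frac{w_j}\tau\Big)^2. \tag{14}$$

If $\operatorname{tr}W\le nh/2$, the first inequality gives $\sum_j\psi_j\ge nhT/(2N)$, and (12) suffices.

Otherwise $\tau\ge a_1>h/2\ge1$ and $pw_1\le p\tau\le hT\le2Ta_1$. Lemma 7 therefore applies, with $nh\epsilon\le\frac{4p}{hT}\sum_jw_j^2$. The last two inequalities of (14) give $\mathcal E^\star\lesssim\sum_j\psi_j$. This completes the proof of Theorem 2.

**Corollary 3.** The upper bound is (12) with $N=np$, and it was obtained with linear kernels. For the lower bound, Appendix B.3 gives $\mathcal E^\star\ge\psi_1/6$. When $T\ge N=np$, we have $\psi_1=p\omega_1^2/(hT)\ge n^2p/(hT)$. ∎

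### C.4 Proof of Theorem 4

**Upper bounds.** Fix $\tau\in(0,\infty]$ and take $\mu=1$. If $\tau<\infty$, assume that $N_T/T^2\to\infty$. We claim that

$$\limsup_{T\to\infty}T\,\mathcal E(K_{\tau,1},1/T)\le\frac{hp\operatorname{tr}W^2}{a_1^2}. \tag{15}$$

Fix $\eta\in(0,1/2]$. Consider the event on which $\Gamma_0\succeq(1-\eta)Ta_1I$ and, if $\tau<\infty$, also $\|\mathbf k-I\|_{\rm op}\le\eta$. Its complement has probability exponentially small in $T$, by (F1) and by Hoeffding's inequality for the entries of $\Gamma_0$. By (11), the complement contributes $o(1/T)$ to the risk.

On the event, $w_jI/(1+\eta)\preceq\mathbf W_j\preceq w_jI/(1-\eta)$. Hence (8) gives

$$\mathbb E_X\|\Delta\|^2\le\frac{(1+\eta)^2}{(1-\eta)^4}\cdot\frac{Tp\operatorname{tr}W^2+n}{T^2a_1^2}.$$

If $\tau<\infty$, then (10) and $\|\xi_t-\Phi_t\Delta\|\le\sqrt n+\sqrt p\,\|\Delta\|$ give $\mathbb E_X\|S\hat Z\|_F^2=O(T/N_T)=o(1/T)$, uniformly on the event. Applying (7) and Minkowski's inequality, and letting $\eta\to0$, proves (15).

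For $\tau=\infty$, the right side of (15) equals $(p/h)\|\Omega\|_F^2$. As $\tau\to0$, we have $W/\tau\to I$, and the right side tends to $nhp$.

**Lower bounds.** Theorem 1(a) settles the second case. In the first case, choose kernels and ridge parameters whose risk is within $T^{-2}$ of $\mathcal E^\star=O(1/T)$. Theorem 1(c) gives $\ell_j^2=O(N_T/T^2)\to0$. Theorem 1(b) then gives $\liminf T\mathcal E^\star\ge(p/h)\sum_j\omega_j^2$. ∎

## D Proofs for Section 4.3

### D.1 Proof of Proposition 5

By (F1), outside an event of probability $2e^{-c_0T}\le2e^{-np}$, every linear map $g$ of $x_{1:N}$ satisfies

$$\frac T2\|g\|_\rho^2\le\sum_t\|g(x_t)\|^2\le2T\|g\|_\rho^2. \tag{16}$$

Condition on such covariates and fix one pair $(K,\lambda)$, with hat matrix $A$. Let $\mathbf S=I_T\otimes S$ and $F\beta=(f_\beta(x_t))_{t\le T}$. The vector of in-sample errors is

$$A\mathbf S\boldsymbol\xi-(I-A)F\theta=:\Xi z,$$

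where $z=(\boldsymbol\xi,\sqrt p\,\theta)$ consists of independent uniform signs. We claim that every unit vector $v=F\beta$ satisfies

$$\|\Xi^\top v\|^2=\|\mathbf S^\top Av\|^2+\frac1p\|F^\top(I-A)v\|^2\ge\alpha:=\frac n{512h^3}. \tag{17}$$

By (16), $1/(2Th)\le\|\beta\|^2\le2/(Th)$. Applying (16) to $g(x)=\Omega\Phi(x)\beta$, and using $(\Omega^2)_{ii}\ge n$, gives

$$\|\mathbf S^\top v\|^2\ge\frac{Tn}2\|\beta\|^2\ge\frac n{4h}.$$

Suppose first that $\|(I-A)v\|\le1/(4h)$. Since $\|\mathbf S\|_{\rm op}\le\sqrt{nh}$, we get $\|\mathbf S^\top Av\|\ge\frac14\sqrt{n/h}$, which implies (17). Otherwise, $0\preceq A\preceq I$ gives

$$\|F^\top(I-A)v\|\ge\frac{\langle v,(I-A)v\rangle}{\|\beta\|}\ge\frac{\|(I-A)v\|^2}{\|\beta\|}\ge\frac{\sqrt{Th/2}}{16h^2}.$$

This also implies (17), because $T\ge np$.

Let the $np$ columns of $V$ be an orthonormal basis of $\operatorname{Im}F$. By (17), $\Lambda=V^\top\Xi\Xi^\top V\succeq\alpha I$. The matrix $U=\Lambda^{-1/2}V^\top\Xi$ has orthonormal rows, and $\|\Xi z\|^2\ge\alpha\|Uz\|^2$. By (F2) and (16), with conditional probability at least $1-2e^{-c_1np}$,

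$$\|\hat f-f_\theta\|_\rho^2\ge\frac{\|\Xi z\|^2}{2T}\ge\frac{\alpha\,np}{4T}.$$

A union bound over the list completes the proof. ∎

### D.2 Proof of Proposition 6

Let $\mathbb M$ be the space of linear maps $\mathbb R^{np}\to\mathcal Y$ with the Frobenius inner product, and let $M_\theta\in\mathbb M$ represent $f_\theta$. A covariance matrix $\Sigma$ acts on $\mathbb M$ by right multiplication.

Let $\iota$ be the inclusion of $\mathcal H_{K_T}$, with its inner product multiplied by $\lambda_T$, into $\mathbb M$. Put $B_T(\Sigma)=\iota(\iota^*\Sigma\iota+I)^{-1}\iota^*$ and $\hat\Sigma=T^{-1}\sum_tx_tx_t^\top$. The normal equations show that $\hat f$ is represented by

$$\hat M=B_T(\hat\Sigma)\Big[\frac1T\sum_ty_tx_t^\top\Big].$$

The operator $B_T(\Sigma)$ is symmetric, and $0\preceq B_T(\Sigma)\preceq\Sigma^{-1}$ for invertible $\Sigma$. The resolvent identity gives $B_T(\hat\Sigma)-B_T(I)=B_T(\hat\Sigma)(I-\hat\Sigma)B_T(I)$. Thus, uniformly in the kernel,

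$$\|B_T(\hat\Sigma)-B_T(I)\|_{\rm op}\le\|\hat\Sigma^{-1}\|_{\rm op}\|\hat\Sigma-I\|_{\rm op}. \tag{18}$$

We may assume that the lower limit $E$ in the proposition is finite. Pass to a subsequence that attains it and along which $B_T(I)$ converges to a symmetric operator $B$.

Fix $\vartheta\in\mathbb R^{np}$ and take $\theta=\vartheta/\sqrt T$, which lies in $\Theta$ for large $T$. Then $|y^b_{t,i}|\le2$ and $|y^b_{t,i}-\xi_{t,i}|\le2\|\theta_i\|_1$. So $x_t$ is uniformly within $O(T^{-1/2})$ of the vector $x_t^0$ of lagged noise. In particular, $\mathbb Ex_tx_t^\top\to I$, and $\hat\Sigma\to I$ in probability.

The martingale sum $T^{-1/2}\sum_tS\xi_t(x_t-x_t^0)^\top$ has second moment $O(1/T)$. The martingale central limit theorem, applied to $S\xi_t(x_t^0)^\top$, therefore shows that $T^{-1/2}\sum_tS\xi_tx_t^\top$ converges in law to a centered Gaussian $\zeta$ with $\mathbb E\langle M,\zeta\rangle^2=\|S^\top M\|_F^2$. By (18),

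$$\sqrt T(\hat M-M_\theta)\ \Rightarrow\ (B-I)M_\vartheta+B\zeta .$$

Fatou's lemma for convergence in law yields

$$E\ge\|(B-I)M_\vartheta\|_F^2+\mathbb E\|B\zeta\|_F^2 .$$

Since $\vartheta$ can be rescaled freely and $E$ is finite, $BM_\vartheta=M_\vartheta$ for every $\vartheta$.

As $\vartheta$ runs over the standard basis of $\mathbb R^{np}$, the matrices $M_\vartheta/\sqrt h$ form an orthonormal family $(M_{ik})_{i\le n,\,k\le p}$. The operator $B$ is symmetric and fixes each of them. Hence

$$E\ge\sum_{i,k}\mathbb E\langle B\zeta,M_{ik}\rangle^2=\sum_{i,k}\mathbb E\langle\zeta,M_{ik}\rangle^2=\sum_{i,k}\frac{(\Omega^2)_{ii}}h=\frac ph\|S^\top S\|_F^2 .\qquad∎$$
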